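# Which Target Families Make Maximum Generalised Reachability Hard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a maximum generalised reachability game, Eve tries to visit at least $k$ sets from a family of target sets, and Adam tries to stop her. The complexity of these games has so far been charted by the size and number of the target sets. We ask which ways of *overlapping* make a family hard, and we answer this for every class of families that is closed under deleting sets and deleting vertices. For such a class, the problem is PSPACE-complete if, for one of the relations $\bowtie\ \in\{=,\le,\ne\}$, the class includes the family of sets $\{a_i\}\cup\{b_j\mid j\bowtie i\}$ with $1\le i,j\le r$ for every $r$. Otherwise, it is coNP-complete if the class includes arbitrarily large families of distinct singletons, and in P if it does not. In these three cases, exponential memory may be needed by both players, by Eve only, and by neither player, respectively. On arenas of bounded treewidth, the coNP-complete case becomes polynomial, while the PSPACE-complete case is already hard at treewidth two. The upper bounds remain valid when logarithmically many arbitrary target sets are added.

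## 1 Introduction

Games on graphs describe the interaction between a system, played by Eve, and its environment, played by Adam. The players move a token along the edges of a finite graph, and the owner of the current vertex chooses the next one. In a *generalised reachability game* [6], Eve has to bring the token to each of several target sets. When this is impossible, it is natural to ask how many of them she can guarantee. This is the problem $\mathsf{MaxGenReach}$ of Bose, Hausmann, Paul, Schewe and Zhanabekova [4]. In testing, it is known as the maximal coverage problem [5].

The results of [4] are organised by the size of the target sets. $\mathsf{MaxGenReach}$ is intractable for singletons, and PSPACE-complete for sets of size two. However, size is a poor guide to the difficulty of a family. A chain $F_1\subseteq\dots\subseteq F_n$ is easy however large its members are. The pairs $\{b,a_1\},\dots,\{b,a_n\}$ behave much like singletons, whereas $n$ disjoint pairs can encode quantified Boolean formulas.

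This suggests restricting the *shape* of the target family while leaving the arena arbitrary. Which shapes give which complexity? We consider all *hereditary* classes of families, that is, all classes closed under removing a target set and under removing a vertex from all target sets. Bounding the size of the sets, or their number, gives such a class.

**Our Contributions.** We classify $\mathsf{MaxGenReach}$ on every hereditary class (Theorem 2).

- The problem is in P, coNP-complete or PSPACE-complete, and four explicit patterns determine which. The singletons are responsible for coNP-hardness. Three further patterns are responsible for PSPACE-hardness, and excluding them puts the problem in coNP, even if there are arbitrarily many target sets of arbitrary size.
- The same three cases determine which players need exponential memory. They are thus separated without any complexity assumption.
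- On arenas of bounded treewidth, the first two cases are in P. The third is PSPACE-complete at treewidth two.
- The upper bounds tolerate logarithmically many additional target sets of any shape. In particular, $\mathsf{MaxGenReach}$ is coNP-complete for the games with mostly singleton targets from [4], that is, with logarithmically many larger sets.

The coNP bound has two ingredients. The first is a theorem on games with several saturating counters: Adam loses nothing by forgetting which vertices have been visited, although he may then be charged for a vertex more than once. The second is a structure theorem: every family without the three hard patterns can be described by counters that have only polynomially many joint values.

**Related Works.** Fijalkow and Horn [6] proved that deciding whether Eve can visit all target sets is PSPACE-complete, and that it is in P for singletons. Bose et al. [4] extended the tractable case by logarithmically many arbitrary sets, and they analysed $\mathsf{MaxGenReach}$ by target size. The two papers are joined and extended in [3], which also gives tight memory bounds for visiting all sets of an unrestricted family. Kupferman and Shenwald [9] study weighted versions of these objectives. Chatterjee, de Alfaro and Majumdar [5] proved that maximal coverage is PSPACE-complete, and coNP-complete when Eve can always force a return to the initial vertex. The latter result restricts the arena instead of the targets.

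The closest predecessor of our upper bound is the work of Wang, Schewe and Wu [10] on node coverage games, in which every vertex is a singleton target. They show that it is NP-complete to decide whether Eve's guarantee is below a given bound. The complexity of $\mathsf{MaxGenReach}$ with singleton targets is listed as open in [3, 4]. It reduces to node coverage by replacing each target with a long path, so the case of singletons alone should be credited to [10]. The idea of certifying a win for Adam by regions in which he confines the play also comes from there. We develop it for several counters, which lets us treat large and overlapping sets.

The relations $=$, $\le$ and $\ne$ arise from the theorem of Balogh and Bollobás [1] on unavoidable traces of set systems. Classifying a problem by the structure of its constraints is a familiar programme in constraint satisfaction, see for example [8]. We know of no earlier classification of this kind for generalised reachability.

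## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. An *arena* $\mathcal A$ is a finite directed graph $(V,E)$ in which every vertex has a successor and belongs either to Eve or to Adam. Its treewidth is that of the underlying undirected graph without loops. A *game* $\mathcal G=(\mathcal A,s,\mathcal F)$ has a start vertex $s$ and a family $\mathcal F=(F_1,\dots,F_n)$ of *target sets* $F_i\subseteq V$. Repeated sets are allowed and are counted with multiplicity. The *size* of the game is $N=|V|+|E|+n+\sum_i|F_i|$.

A *play* is an infinite path from $s$. It *visits* a set if some vertex of the play, possibly $s$, lies in the set. A *strategy* of a player chooses a successor after each finite path that ends in a vertex of that player. A strategy with *memory* $M$ maintains a state from $M$, updates it whenever the token arrives at a vertex, and chooses its moves from the current vertex and state alone.

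> **MaxGenReach**: Given a game $\mathcal G$ and $k\in\mathbb N$, can Eve ensure that the play visits $F_i$ for at least $k$ indices $i$?

Eve wins the plays with this property, and Adam wins all others.

**Theorem 1** ([5, 9]). $\mathsf{MaxGenReach}$ *is in* PSPACE.

A family $\mathcal F$ *contains* a family $(H_1,\dots,H_r)$ if there are injections $\iota:[r]\to[n]$ and $\varphi:\bigcup_iH_i\to\bigcup_iF_i$ such that
$$u\in H_i\iff\varphi(u)\in F_{\iota(i)}\qquad\text{for all } i\in[r] \text{ and } u\in\textstyle\bigcup_jH_j.$$
Thus $(H_1,\dots,H_r)$ arises from $\mathcal F$ by deleting sets, deleting vertices and renaming. A class $\mathcal C$ of families is *hereditary* if every family contained in a member of $\mathcal C$ belongs to $\mathcal C$. We write $\mathsf{MaxGenReach}(\mathcal C)$ for the problem on inputs with $\mathcal F\in\mathcal C$. Algorithms are not required to test this membership.

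For distinct vertices $a_1,\dots,a_r,b_1,\dots,b_r$, we define four *patterns*, each with one set for every $i\in[r]$.

| Pattern | The $i$-th set |
|---|---|
| $\mathcal S_r$ | $\{a_i\}$ |
| $\mathcal H_r^{=}$ | $\{a_i,b_i\}$ |
| $\mathcal H_r^{\le}$ | $\{a_i\}\cup\{b_j\mid j\le i\}$ |
| $\mathcal H_r^{\ne}$ | $\{a_i\}\cup\{b_j\mid j\ne i\}$ |

For $r\ge2$, a family is *$r$-tame* if it contains none of $\mathcal H_r^=$, $\mathcal H_r^\le$ and $\mathcal H_r^\ne$.

**Example 1.** (a) Suppose that every target set has at most one vertex outside a fixed set of $d$ vertices. Then the family is $(d+2)$-tame. Indeed, each $\mathcal H_r^{\bowtie}$ with $r\ge2$ has $r$ disjoint pairs of vertices that each lie within one of its sets, and all these pairs would have to meet the fixed set.

(b) Take disjoint layers $V_1,\dots,V_p$, and the target sets $V_1\cup\dots\cup V_{i-1}\cup\{t\}$ for all $i\in[p]$ and $t\in V_i$. Any two of these sets are nested or differ in exactly two vertices. The two sets of $\mathcal H_2^{\bowtie}$ are incomparable and differ in at least three vertices. Hence this family is $2$-tame.

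We say that a player *needs exponential memory* on a class if, for every $p$, there is an instance from the class, of size polynomial in $p$, that the player wins, but not with fewer than $2^p$ memory states. Polynomial memory means polynomial in $N$.

**Theorem 2.** *Every hereditary class $\mathcal C$ falls under exactly one of the following cases.*

1. *Some $\mathcal S_r$ is not in $\mathcal C$. Then $\mathsf{MaxGenReach}(\mathcal C)$ is in* P*, and polynomial memory suffices for both players.*
2. *Every $\mathcal S_r$ is in $\mathcal C$, and for some $r$ all members of $\mathcal C$ are $r$-tame. Then $\mathsf{MaxGenReach}(\mathcal C)$ is* coNP*-complete, and it is in* P *on arenas of bounded treewidth. Polynomial memory suffices for Adam, but Eve needs exponential memory.*
3. *For some $\bowtie\ \in\{=,\le,\ne\}$, every $\mathcal H_r^{\bowtie}$ is in $\mathcal C$. Then $\mathsf{MaxGenReach}(\mathcal C)$ is* PSPACE*-complete, even on arenas of treewidth at most two, and both players need exponential memory.*

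*The upper bounds in the first two cases also hold for games whose family consists of a member of $\mathcal C$ and $O(\log N)$ arbitrary further sets.*

Section 3 proves the lower bounds, and Section 4 proves the upper bounds.

## 3 Hardness of Maximum Generalised Reachability

### 3.1 Singleton Targets

The first part of the next theorem is known [3, 4]. We include the short reduction, which in essence goes back to [5].

**Theorem 3.** *On the families $\mathcal S_r$, $r\ge1$, the problem $\mathsf{MaxGenReach}$ is* coNP*-hard, and Eve needs exponential memory.*

*Proof.* Take an undirected graph with at least one edge, and make each of its vertices a singleton target. At $s$, Eve selects an edge. Adam selects one of its endpoints, and from there the token returns to $s$. Adam can keep all his choices within a minimum vertex cover. Conversely, if Eve selects each edge once, then his choices form a vertex cover. So Eve can guarantee $k$ targets if and only if there is no vertex cover of size less than $k$.

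For the memory bound, take the targets $a_1,\dots,a_{2p}$ and $k=p+1$. The game proceeds in rounds that start at $s$. In each round, Eve offers indices $i_1<\dots<i_p$, one at a time. Adam may refuse any offer except the last. When he accepts $i$, the token moves to $a_i$ and then to $s$. For this we use a vertex $(j,i)$ of Adam for $j\in[p]$ and $j\le i\le p+j$, meaning that the $j$-th offer is $i$. A refusal leads to a vertex of Eve whose successors are the vertices $(j+1,i')$ with $i'>i$. The arena has polynomial size.

As long as at most $p$ targets have been visited, Eve can offer $p$ unvisited ones, so she wins. Now fix a strategy of Eve with fewer than $\binom{2p}{p}$ memory states. Her state at $s$ determines the set of $p$ indices that she offers if Adam refuses for as long as he can. Some $p$-element set $O\subseteq[2p]$ does not arise in this way. In every round, Adam can therefore wait for an offer outside $O$ and accept it. At most $p$ targets are then visited. Hence Eve needs at least $\binom{2p}{p}\ge2^p$ states. ∎

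### 3.2 The Three Hard Patterns

All three reductions begin with the usual arena for a quantified formula [5, 6]. The one for $\mathcal H_r^=$ is the reduction from [4], with a separate vertex for every occurrence of a literal.

**Theorem 4.** *Fix $\bowtie\ \in\{=,\le,\ne\}$. On the families $\mathcal H_r^{\bowtie}$, $r\ge1$, and on arenas of treewidth at most two, $\mathsf{MaxGenReach}$ is* PSPACE*-hard, and both players need exponential memory.*

*Proof.* Let $\Phi$ be a prenex quantified Boolean formula with variables $x_1,\dots,x_p$, in the order of quantification. Let its matrix be $\psi_1\wedge\dots\wedge\psi_m$, where each clause has three literals, not necessarily distinct.

We take vertices $s=d_1,\dots,d_{p+1}$. From $d_h$ to $d_{h+1}$ there are two internally disjoint paths, the *branches* of $x_h$ and $\neg x_h$. The vertex $d_h$ belongs to Eve if $x_h$ is existential, and to Adam otherwise. On the way to $d_{p+1}$, the players thus choose an assignment $\alpha$.

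We place target vertices as inner vertices on the branches, and we continue the arena after $d_{p+1}$, so that the following holds.

> (∗) After $\alpha$ has been chosen, Eve can win if $\alpha$ satisfies the matrix, and Adam can win otherwise.

Every vertex of the pattern is placed at most once. Those that are not placed become isolated vertices. Every vertex without a successor receives a loop.

*The pattern $\mathcal H_r^=$.* For each clause $\lambda_1\vee\lambda_2\vee\lambda_3$, we introduce a new variable $z$ and the ten clauses of Garey, Johnson and Stockmeyer [7]:
$$\lambda_1,\ \ \lambda_2,\ \ \lambda_3,\ \ z,\ \ \neg\lambda_1\vee\neg\lambda_2,\ \ \neg\lambda_1\vee\neg\lambda_3,\ \ \neg\lambda_2\vee\neg\lambda_3,\ \ \lambda_1\vee\neg z,\ \ \lambda_2\vee\neg z,\ \ \lambda_3\vee\neg z.$$
With the best value of $z$, seven of them hold if the original clause is true, and six hold if it is false. After $d_{p+1}$, Eve chooses the new variables through further pairs of branches.

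Let $r=10m$. Write the $i$-th new clause as $\lambda\vee\lambda'$, with $\lambda=\lambda'$ for a unit clause. Place $a_i$ on the branch of $\lambda$, and $b_i$ on the branch of $\lambda'$. The set $\{a_i,b_i\}$ is visited exactly when this clause is true, so (∗) holds for $k=7m$.

*The pattern $\mathcal H_r^{\ne}$.* Let $r=k=3m$, and number the occurrences of literals by $[r]$. Place $a_i$ on the branch of the $i$-th literal. At $d_{p+1}$, Adam selects a clause. Eve then selects an occurrence $i$ in this clause, and the token moves to $b_i$ and stays there.

The vertex $b_i$ belongs to every target set except the $i$-th. So all sets are visited exactly when $a_i$ has been visited, that is, when the selected literal is true. This gives (∗).

*The pattern $\mathcal H_r^{\le}$.* We split $[r]$ into consecutive intervals $I_0,I_1,\dots,I_m$, where $|I_0|=\sum_{j=1}^m3pj$ and $|I_j|=4p$ for $j\ge1$. For a literal $\lambda$, put $e_j(\lambda)=1$ if $\lambda$ occurs in $\psi_j$, and $e_j(\lambda)=0$ otherwise. Put $e_0(\lambda)=0$. For every $j\in[m]$, the branch of $\lambda$ receives
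$$1+e_j(\lambda)-e_{j-1}(\lambda)\in\{0,1,2\}$$
of the vertices $a_i$ with $i\in I_j$. There are $2p$ literals, so $I_j$ is large enough.

At $d_{p+1}$, Adam selects one of $m$ disjoint paths. The $j$-th path consists of $3pj$ vertices $a_i$ with $i\in I_0$. If $j<m$, these are followed by $b_h$ for $h=\min I_{j+1}$.

Suppose that Adam selects path $j$, and let $\sigma_j$ be the number of distinct literals of $\psi_j$ that are true under $\alpha$. We count the visited sets by their indices.

- In $I_0$, there are $3pj$.
- In $I_1\cup\dots\cup I_j$, the branch of a true literal $\lambda$ contributes $j+e_j(\lambda)$, because the sum telescopes. This gives $pj+\sigma_j$ in all.
- All $4p(m-j)$ sets with an index in $I_{j+1}\cup\dots\cup I_m$ are visited through $b_h$.

The total is $4pm+\sigma_j$. So (∗) holds for $k=4pm+1$.

Each construction takes polynomial time. Up to isolated vertices, the underlying graph is a chain of cycles with a tree attached at its end, so it has treewidth at most two. By (∗), Eve wins if and only if $\Phi$ is true.

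For the memory bounds, let $\bar x$ and $\bar y$ be tuples of $p$ variables. Apply the construction to $\exists\bar x\,\forall\bar y\,\exists\bar z.\ \psi$, where $\psi$ is a 3-CNF formula of size $O(p)$ such that $\exists\bar z.\,\psi$ expresses $\bar x\ne\bar y$. Adam wins by copying $\bar x$. If he has fewer than $2^p$ states, then two values of $\bar x$ lead to the same state at the choice vertex of $y_1$. He answers both with the same $\bar y$. One of the two values differs from $\bar y$, and Eve wins by choosing it. The same argument, applied to $\forall\bar x\,\exists\bar y.\ \bar x=\bar y$, shows that Eve needs $2^p$ states. ∎

## 4 Solving Games without the Hard Patterns

### 4.1 Families without Many Singletons

**Theorem 5.** *Fix $r$. Suppose that the target family consists of a family that does not contain $\mathcal S_r$, and of $\ell$ further sets. Then $\mathsf{MaxGenReach}$ can be solved in time polynomial in $2^\ell N$, and $2^\ell N^r$ memory states suffice for either player.*

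*Proof.* First let $\ell=0$. For $P\subseteq V$, choose a minimal $Y\subseteq P$ that meets every target set met by $P$. By minimality, for each $y\in Y$ some target set meets $Y$ exactly in $y$. So $\mathcal F$ contains $\mathcal S_{|Y|}$, and hence $|Y|<r$. The collection of visited target sets therefore takes at most $N^r$ values. The further sets multiply this bound by at most $2^\ell$.

Record this collection in the vertices, and construct the reachable part of the product. The result is an ordinary reachability game. It can be solved in polynomial time, and its winner has a positional strategy. ∎

### 4.2 Games with Counters

By Theorem 3, no product of polynomial size can capture Eve's winning strategies once many singletons are present. We therefore summarise a play by counters in a way that is only required to serve Adam.

A *counter system* consists of a finite set $D$ of counters, a vector of caps $c\in\mathbb N^D$, and a weight $w(v)\in\mathbb N^D$ with $w(v)\le c$ for every $v\in V$. Vectors are compared componentwise, and $\|q\|$ is the sum of the entries of $q$. On vectors below $c$, we define
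$$q\oplus q'=\min(q+q',c).$$
This operation is associative, commutative and monotone, and $q\le q\oplus q'$. For $P\subseteq V$, let $w(P)=\bigoplus_{v\in P}w(v)$, with $w(\emptyset)=0$.

The set $Q$ of *states* consists of all finite $\oplus$-sums of weights, including the empty sum. In these sums, *a vertex may be used several times*. In the *counter game* with threshold $k$, Eve wins a play if the *set* $P$ of its vertices satisfies $\|w(P)\|\ge k$.

Let $L\subseteq V\times Q$ and $(v,q)\in V\times Q$. A *pen for $(v,q)$ with respect to $L$* is a set $P\subseteq V$ with $v\in P$ such that, for $q'=q\oplus w(P)$:

- **(P1)** $\|q'\|<k$;
- **(P2)** every vertex of Eve in $P$ has all its successors, and every vertex of Adam in $P$ has at least one successor, in $P\cup\{z\mid(z,q')\in L\}$.

Intuitively, Adam pays for the whole pen in advance, and he keeps the token inside it until it leaves through an acceptable exit.

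We call $L$ *closed* if each of its pairs has a pen with respect to $L$. A pen remains a pen when $L$ grows. Hence the union $L^*$ of all closed sets is closed. It has two further properties.

- **(A)** Every pair that has a pen with respect to $L^*$ belongs to $L^*$. Indeed, adding the pair to $L^*$ gives a closed set.
- **(B)** If $(v,q)\in L^*$ and $q_0\in Q$ satisfies $q_0\le q$, then $(v,q_0)\in L^*$. To see this, let $L'$ be the set of all such pairs $(v,q_0)$. A pen $P$ for $(v,q)$ with respect to $L^*$ is a pen for $(v,q_0)$ with respect to $L'$, because $q_0\oplus w(P)\le q\oplus w(P)$. So $L'$ is closed.

**Theorem 6.** *If $(s,0)\in L^*$, then Adam wins the counter game with at most $|V|\cdot|Q|$ memory states. Otherwise, Eve wins.*

*Proof.* Suppose that $(s,0)\in L^*$, and fix a pen for every pair in $L^*$. Adam's memory state is a pair $(v,q)\in L^*$, initially $(s,0)$. Let $P$ be its pen. At his vertices in $P$, he moves to a successor provided by (P2). When the token arrives at a vertex $z\notin P$, he changes his state to $(z,q\oplus w(P))$. This pair lies in $L^*$ by (P2), and its pen contains $z$.

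Let $P_1,\dots,P_j$ be the pens used up to some moment. They cover all vertices visited so far, and
$$w(P_1\cup\dots\cup P_j)\le w(P_1)\oplus\dots\oplus w(P_j).$$
By (P1) for the last pen, the entries of the right-hand side sum to less than $k$. So Adam wins.

Now suppose that $(s,0)\notin L^*$. At any moment of a play, list the visited vertices as $v_0=s,v_1,\dots,v_j$, in the order of their first visits. Eve maintains the invariant
$$\bigl(v_i,\ w(\{v_0,\dots,v_{i-1}\})\bigr)\notin L^*\qquad\text{for all } i\le j.\tag{1}$$
It holds initially. Let $P=\{v_0,\dots,v_j\}$, and assume that $\|w(P)\|<k$. Put
$$U=\{z\in V\setminus P\mid(z,w(P))\notin L^*\}.$$
Let $R$ be the least subset of $P$ that contains every vertex of Eve in $P$ with a successor in $R\cup U$, and every vertex of Adam in $P$ with all successors in $R\cup U$. From any vertex of $R$, Eve can force the token into $U$ while keeping it in $P$ until then.

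We claim that $R=P$. Suppose instead that $B=P\setminus R$ is nonempty. By the definition of $R$, the vertices of Eve in $B$ have all their successors, and the vertices of Adam in $B$ have some successor, in
$$V\setminus(R\cup U)=B\cup\{z\in V\setminus P\mid(z,w(P))\in L^*\}.\tag{2}$$
Choose the *least* $i$ with $v_i\in B$, and put $q=w(\{v_0,\dots,v_{i-1}\})$. The sets $\{v_0,\dots,v_{i-1}\}$ and $B$ are disjoint subsets of $P$. Therefore
$$q':=q\oplus w(B)\le w(P).$$
In particular, $\|q'\|<k$. By (B), every $z$ with $(z,w(P))\in L^*$ also satisfies $(z,q')\in L^*$. Together with (2), this shows that $B$ is a pen for $(v_i,q)$ with respect to $L^*$. By (A), we get $(v_i,q)\in L^*$, which contradicts (1). This proves the claim.

So Eve can force the next new vertex to lie in $U$, and this preserves (1). She can do so whenever the threshold has not yet been reached. As $V$ is finite, she reaches it. ∎

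**Corollary 1.** *Consider counter games in which $|Q|$ is bounded by a fixed polynomial in the size of the input. Deciding whether Eve wins is in* coNP*, and it is in* P *on arenas of bounded treewidth.*

*Proof.* We can compute $Q$ in polynomial time by a search from $0$ along the maps $q\mapsto q\oplus w(v)$. By Theorem 6, Adam wins if and only if some closed set contains $(s,0)$. Such a set, together with a pen for each of its pairs, is a certificate that can be checked in polynomial time.

Now let the treewidth be at most a fixed $\tau$. We start with $L=V\times Q$ and repeatedly delete a pair that has no pen with respect to the current $L$. No pair of $L^*$ is ever deleted, and the final set is closed, so it equals $L^*$.

It remains to test whether $(v,q)$ has a pen. We try every $q'\in Q$ with $\|q'\|<k$, and put $Z=\{z\mid(z,q')\in L\}$. We then look for a set $P\ni v$ with $q\oplus w(P)=q'$ that satisfies (P2).

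Compute a nice tree decomposition of width at most $\tau$ with an empty root bag [2]. Consider a node with bag $X$, and let $W$ be the union of the bags in its subtree. Call $P\subseteq W$ *admissible* if:

- $v\in P$ whenever $v\in W$;
- no edge leads from a vertex of Eve in $P$ to $W\setminus(P\cup Z)$;
- every vertex of Adam in $P\setminus X$ has a successor in $W\cap(P\cup Z)$.

For every admissible $P$, we record the triple $(P\cap X,\ J,\ w(P\setminus X))$. Here $J$ consists of the vertices of Adam in $P\cap X$ that have a successor in $W\cap(P\cup Z)$. There are at most $3^{\tau+1}|Q|$ triples, and they can be computed from the leaves upwards.

When a vertex is introduced, all its neighbours in $W$ are in the bag, so we can check its edges and update $J$. When a vertex of $P$ is forgotten, we add its weight, and we require it to lie in $J$ if it belongs to Adam. At a join, we combine triples with equal first components, by uniting the second components and applying $\oplus$ to the third. This is correct because the two sides have forgotten disjoint sets of vertices. At the root, we obtain all possible values of $w(P)$. ∎

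### 4.3 Tame Families

A counter system *represents* $\mathcal F$ if, for every $P\subseteq V$, the value $\|w(P)\|$ is the number of indices $i$ with $F_i\cap P\ne\emptyset$. Its counter game is then the $\mathsf{MaxGenReach}$ game itself. Every family is represented by one counter per target set, but this can give $2^n$ states. We show that tame families have much smaller representations.

The first lemma is the theorem of Balogh and Bollobás [1], without their bounds. We include a proof for completeness.

**Lemma 1.** *For every $r\ge2$ there is a number $\rho=\rho(r)$ with the following property. Among any $\rho$ distinct sets, there are sets $X_1,\dots,X_r$, distinct elements $b_1,\dots,b_r$ of their union, and a relation $\bowtie\ \in\{=,\le,\ne\}$, such that $b_j\in X_i$ if and only if $j\bowtie i$.*

*Proof.* Let $h$ be twice the two-colour Ramsey number for cliques of size $r+1$, and let $\rho=2^h$. For $j=1,\dots,h$, choose an element $b_j$ that lies in some but not all of the remaining sets. It splits these sets into two parts. Keep a largest part, and choose $X_j$ from the other one. The elements $b_j$ are distinct, since $b_j$ does not split the sets kept afterwards. For $i>j$, we have $b_j\in X_i$ if and only if $b_j\notin X_j$.

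Keep $h/2$ indices on which the truth value of $b_j\in X_j$ is constant. Among them, keep $r+1$ indices on which the truth value of $b_j\in X_i$ is the same for all $i<j$. After renumbering, $b_j\in X_i$ is equivalent to one of
$$j=i,\qquad j\ne i,\qquad j\ge i,\qquad j<i.$$
In the first two cases, drop one index. In the third, drop one index and reverse the numbering. In the fourth, use $b_1,\dots,b_r$ and $X_2,\dots,X_{r+1}$. As $r\ge2$, each chosen element lies in a chosen set. ∎

For the rest of this subsection, let $\mathcal F$ be $r$-tame and let $\rho=\rho(r)$. We discard empty target sets, since they are never visited.

**Lemma 2.** *Let $G_1,\dots,G_p$ be target sets, and let $a_1,\dots,a_p$ be vertices such that $a_j\in G_i$ if and only if $i=j$. Then the sets $G_i\setminus\{a_i\}$ take fewer than $\rho$ distinct values.*

*Proof.* Otherwise, apply Lemma 1 to $\rho$ distinct sets among them. None of these sets contains any $a_j$. So the elements $b_1,\dots,b_r$ that we obtain differ from all $a_j$. Together with the $r$ selected sets $G_i$ and their vertices $a_i$, they form a copy of $\mathcal H_r^{\bowtie}$. ∎

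We now construct the counters. The *degree* $\deg(K)$ of a set $K\subseteq V$ is the number of vertices $u\notin K$ for which $K\cup\{u\}$ is a target set. For each target set $F$, choose $t\in F$ so that $\deg(F\setminus\{t\})$ is *as large as possible*. We call $F\setminus\{t\}$ the *core* of $F$. Equal target sets receive the same core, and a core may be empty.

There is one counter for every set $K$ that occurs as a core, with
$$c_K=\bigl|\{i\mid F_i\text{ has core }K\}\bigr|,\qquad w(v)_K=\bigl|\{i\mid F_i\text{ has core }K\text{ and }v\in F_i\}\bigr|.$$

This system can be computed in polynomial time, and it represents $\mathcal F$. Indeed, if $P$ meets $K$, then $P$ meets all sets with core $K$, and $w(P)_K=c_K$. If $P$ is disjoint from $K$, then it meets each set with core $K$ in at most one vertex. So $w(P)_K$ counts each set that is met exactly once.

The family $\mathcal F$ may contain arbitrarily many singletons. The next lemma shows that the family of its cores does not.

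**Lemma 3.** *Let $K_1,\dots,K_p$ be cores, and let $y_1,\dots,y_p$ be vertices such that $y_j\in K_i$ if and only if $i=j$. Then $p<7\rho^2$.*

*Proof.* Call an index $i$ *heavy* if $\deg(K_i)\ge2\rho$, and *light* otherwise.

Suppose that there are $\rho$ heavy indices, say $1,\dots,\rho$. For $i=1,\dots,\rho$ in turn, we choose a vertex $u_i\notin K_i\cup\{y_1,\dots,y_\rho\}$ such that $G_i=K_i\cup\{u_i\}$ is a target set. There are at least $\rho$ candidates, and they give different sets $G_i\setminus\{y_i\}$. We can therefore make $G_i\setminus\{y_i\}$ differ from the at most $\rho-1$ sets obtained earlier. For $i,j\le\rho$, we have $y_j\in G_i$ if and only if $i=j$. This contradicts Lemma 2. So fewer than $\rho$ indices are heavy.

For each light index $i$, take a target set $G_i=K_i\cup\{u_i\}$ whose core is $K_i$. Form a graph on the light indices by joining $i$ to $j$ whenever $u_i=y_j$. There are no loops, as $y_i\in K_i$ and $u_i\notin K_i$. Each index $i$ creates at most one edge. Hence every nonempty subgraph has at most as many edges as vertices, and thus has a vertex of degree at most two. The graph is therefore 3-colourable. Let $I$ be an independent set that contains at least a third of the light indices.

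For $i,j\in I$, we have $y_j\in G_i$ if and only if $i=j$. By Lemma 2, the sets $G_i\setminus\{y_i\}$ with $i\in I$ take fewer than $\rho$ values. Let $K=G_i\setminus\{y_i\}$ be one of these values. It is taken by at most $\deg(K)$ indices, since the vertices $y_j$ are distinct. The core of $G_i$ was chosen with maximum degree, so
$$\deg(K)\le\deg(K_i)<2\rho.$$
It follows that $|I|<2\rho^2$, and so $p<\rho+6\rho^2\le7\rho^2$. ∎

**Theorem 7.** *For every $r$-tame family, one can compute in polynomial time a counter system that represents it and has at most $N^{11\rho^2}$ states.*

*Proof.* We use the system constructed above. Every state has the form
$$q=\min\Bigl(c,\ \sum_{v\in V}\mu(v)\,w(v)\Bigr)$$
for some $\mu:V\to\mathbb N$. All caps are at most $n$, so we may assume that $\mu(v)\le n$ for all $v$. Let $X=\{v\mid\mu(v)>0\}$. We show that $q$ has a short description.

Choose a minimal $Y\subseteq X$ that meets every core met by $X$. For each $y\in Y$, some core meets $Y$ exactly in $y$. By Lemma 3, we have $|Y|<7\rho^2$.

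Next, form a bipartite graph between $X$ and the cores that are disjoint from $X$. Join $v$ to $K$ if $w(v)_K>0$, in which case $K\cup\{v\}$ is a target set. Let $(v_1,K_1),\dots,(v_p,K_p)$ be a maximal matching. The target sets $G_i=K_i\cup\{v_i\}$ satisfy $v_j\in G_i$ if and only if $i=j$, and the sets $G_i\setminus\{v_i\}=K_i$ are distinct. By Lemma 2, we have $p<\rho$.

We claim that $q$ is determined by $Y$ and the quadruples $(v_i,\mu(v_i),K_i,q_{K_i})$ for $i\in[p]$. Consider any core $K$.

- If $K$ meets $Y$, then $q_K=c_K$.
- If $K$ is one of the $K_i$, then $q_K$ is listed.
- Otherwise, $K$ is disjoint from $X$ and unmatched. By maximality, all its neighbours are among $v_1,\dots,v_p$. So $q_K=\min\bigl(c_K,\sum_{i\le p}\mu(v_i)\,w(v_i)_K\bigr)$.

There are at most $N^{7\rho^2}$ choices for $Y$, and at most $N^{4\rho}$ choices for the list of quadruples. The bound follows. ∎

### 4.4 The Classification

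*Proof of Theorem 2.* Each $\mathcal H_r^{\bowtie}$ contains $\mathcal S_r$, and it contains $\mathcal H_{r'}^{\bowtie}$ for all $r'\le r$. So the three cases exclude each other. Suppose that, for every $r\ge2$, some member of $\mathcal C$ is not $r$-tame. By heredity, some relation $\bowtie$ then satisfies $\mathcal H_r^{\bowtie}\in\mathcal C$ for infinitely many $r$, and hence for all $r$. So the cases are exhaustive.

In the first case, no member of $\mathcal C$ contains $\mathcal S_r$. Theorem 5 applies, also with $O(\log N)$ further sets. The third case follows from Theorems 1 and 4.

In the second case, the lower bounds are given by Theorem 3. For the upper bounds, suppose that the family becomes $r$-tame after removing at most $\ell=O(\log N)$ sets. These sets need not be specified in the input. We can find a copy of some $\mathcal H_r^{\bowtie}$ in time $N^{O(r)}$, if there is one, and branch on which of its $r$ sets to remove. Branching to depth $\ell$ finds suitable sets in time $r^\ell N^{O(r)}$, which is polynomial.

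We represent the tame part by Theorem 7. For each removed set $F$, we add a counter with cap $1$, in which exactly the vertices of $F$ have weight $1$. The resulting system represents the whole family, and it has at most $2^\ell N^{11\rho^2}$ states. Theorem 6 now gives polynomial memory for Adam, and Corollary 1 gives the two complexity bounds. ∎

We record what this means for two settings from [4].

**Corollary 2.** *When the number of non-singleton target sets is logarithmic in the size of the game, $\mathsf{MaxGenReach}$ is* coNP*-complete. If, in addition, the arena has bounded treewidth, then it is in* P.

*Proof.* The families whose sets have size at most one form a hereditary class in the second case of Theorem 2. ∎

**Corollary 3.** *Let $\mathcal C$ be a hereditary class of families whose sets have size at most two. If its members include arbitrarily many pairwise disjoint sets of size two, then $\mathsf{MaxGenReach}(\mathcal C)$ is* PSPACE*-complete. Otherwise, it is in* coNP.

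*Proof.* Any $r$ disjoint pairs form $\mathcal H_r^=$. If the number of disjoint pairs is bounded, take the vertices of a maximal collection of them. Every target set has at most one vertex outside this bounded set, so Example 1(a) applies. ∎

## 5 Discussion

We have determined the complexity of $\mathsf{MaxGenReach}$ for every hereditary class of target families. If the class omits some family of distinct singletons, then the problem is in P. Otherwise it is coNP-hard, and it is PSPACE-complete if the class includes arbitrarily large copies of one of three patterns. In each of them, every set has a private vertex $a_i$, and the sets are also distinguished from each other by a second group of vertices $b_j$. Without such a second group, Adam can replace the history of the play by a counter state of logarithmic size, although Eve in general cannot.

Theorem 6 also applies to other objectives. For example, fix the number of target sets, and require Eve to visit a prescribed number of distinct vertices from each of them. One counter per set gives polynomially many states, so this problem is in coNP as well.

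The exponent in Theorem 7 comes from a Ramsey argument and grows very quickly with $r$. We have not tried to optimise it, and its true order remains to be determined.

Our classification does not cover the problem of visiting *all* target sets, or the promise variant of [4], in which Eve names her targets in advance. Two consequences for these problems do follow. The reduction for $\mathcal H_r^{\ne}$ asks for all sets, so both problems are PSPACE-hard on this pattern. Moreover, for fixed $r$, visiting all sets of an $r$-tame family is in coNP. We leave open whether this last problem is in P, as it is for singletons with logarithmically many further sets [4].
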